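# When does Pauli tomography become physical? Sharp thresholds, and a Tracy–Widom law for white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies Pauli tomography of $n$ qubits needs, as $n\to\infty$, before its linear estimate has no negative eigenvalue. For the completely mixed state this waiting time is $4\cdot10^n(1+2^{-2n/3}\xi)$, where $\xi$ is asymptotically Tracy–Widom distributed. For every state with smallest eigenvalue at least $0.45^n$, it concentrates at a threshold given by a semidefinite program. For pure states with a fixed admixture of white noise, the semicircle estimate of this threshold is asymptotically exact for typical states, but exponentially too small for GHZ states, Dicke states and matrix product states of bounded bond dimension.

---

*Introduction.—* Linear inversion in quantum state tomography is unbiased, but its output need not be a state. Forcing positivity introduces systematic errors [2]. Knips, Schwemmer, Klein, Reuter, Tóth and Weinfurter [1] therefore asked how long one must measure until the linear estimate is physical by itself. For the completely mixed state and Gaussian noise they derived a semicircle law. They then identified its edge with the smallest eigenvalue, and assumed the same radius for a pure state with a fraction $1-q$ of white noise. To leading order, this predicts a total of
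$$M_0=\frac{4\cdot 10^n}{(1-q)^2}\tag{1}$$
copies, whatever the pure state.

A limiting density does not control the single eigenvalue that decides positivity. The closest rigorous result known to us is the operator norm bound of Guţă, Kahn, Kueng and Tropp [3], by which $O(n\,12^n)$ copies suffice at fixed $q$. Other random matrix treatments of tomography [4–6] mainly concern statistics of the whole spectrum, under a Gaussian approximation. The scale $10^n$ is also known from estimation in trace distance [7].

Here we find the limiting distribution of the waiting time for white noise, with the true multinomial statistics. We also find its leading term for a broad class of states, and show that Eq. (1) can fail by an exponential factor.

*Linear estimate and waiting time.—* Let $d=2^n$. In one *round*, each of the $3^n$ settings $\mathbf s\in\{1,2,3\}^n$ is measured on one copy of $\varrho$. An outcome $\mathbf r\in\{\pm1\}^n$ gives the snapshot [8]
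$$X_{\mathbf s,\mathbf r}=\bigotimes_{j=1}^n\tfrac12\left(I+3r_j\sigma_{s_j}\right),\qquad \|X_{\mathbf s,\mathbf r}\|=2^n .$$
After $N$ rounds, $M=3^nN$ copies have been used. The mean $\tilde\varrho_N$ of their snapshots is the linear estimate of Ref. [1].

An estimate may become physical and later lose this property, so there are two waiting times:
$$\tau_-=3^n\min\{N\ge1:\tilde\varrho_N\ge0\},\qquad \tau_+=3^n\min\{N\ge1:\tilde\varrho_{N'}\ge0\text{ for all }N'\ge N\}.$$

*Waiting time for white noise.—* Let $F_2$ be the Tracy–Widom distribution function of the Gaussian unitary ensemble (GUE) [9]. Let $R_N=2(5/6)^{n/2}N^{-1/2}$ be the semicircle radius of Ref. [1].

**Theorem 1.** *Let $\varrho=I/d$ and $n\to\infty$.*

*(a) If $3^nN\ge10^n$, then each of*
$$2d^{2/3}\left(\frac{1/d-\lambda_{\min}(\tilde\varrho_N)}{R_N}-1\right),\qquad 2d^{2/3}\left(\frac{\lambda_{\max}(\tilde\varrho_N)-1/d}{R_N}-1\right)$$
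*converges in distribution to $F_2$.*

*(b) For every real $x$ and both signs,*
$$\Pr\left[\tau_\pm\le4\cdot10^n\left(1+x\,2^{-2n/3}\right)\right]\longrightarrow F_2(x).$$

Since $\tau_-\le\tau_+$, the two times coincide on this scale. At $4\cdot10^n$ copies, the probability of a physical estimate tends to $F_2(0)\approx0.969$. In its range of $N$, part (a) also gives asymptotically exact critical values for testing white noise by the largest eigenvalue.

To see the difficulty, write $\tilde\varrho_N=I/d-\frac12R_NH_N$, so that
$$H_N=-\frac1{\sqrt{2.5^nM}}\sum_{i=1}^M\left(X_i-I/d\right).\tag{2}$$
For white noise the outcomes are independent uniform signs, so the Pauli coefficients of $H_N$ are uncorrelated. A string $\sigma_\mu\ne I$ with $|\mu|$ nontrivial factors occurs in a fraction $3^{-|\mu|}$ of the snapshots, with coefficient $\pm3^{|\mu|}/d$. Apart from the term $\mu=0$, the matrix $H_N$ thus has the covariance of
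$$G=\sum_{\mu\in\{0,1,2,3\}^n}\sqrt{w_\mu}\,g_\mu\sigma_\mu,\qquad w_\mu=\frac{3^{|\mu|}}{10^n},\tag{3}$$
with independent standard Gaussians $g_\mu$.

The GUE would have $w_\mu=4^{-n}$. Here the weights range from $0.4^n$ to $1.2^n$ times that value. The flatness assumption behind edge universality for correlated matrices [10] therefore fails by a power of $d$. Results for inhomogeneous matrices with independent entries [11] do not apply either.

We use the ribbon graph and Chebyshev polynomial methods of Refs. [11–14]. Taking absolute values in that expansion is not enough for these weights. The main new step is to retain two cancellations, one for short loops and one for graphs of high genus (SM 2). SM 3 and SM 4 then prove part (a). SM 6 proves part (b) by running the experiment backwards in time.

*Required number of measurements.—* The noise depends on the measured state through the map
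$$\mathcal E_\varrho(A)=3^{-n}\sum_{\mathbf s,\mathbf r}\langle\mathbf s,\mathbf r|\varrho|\mathbf s,\mathbf r\rangle\,X_{\mathbf s,\mathbf r}AX_{\mathbf s,\mathbf r},$$
where $|\mathbf s,\mathbf r\rangle$ is the measured product vector. For $\varrho>0$ define $M_*(\varrho)$ by
$$\sqrt{M_*(\varrho)}=\inf\left\{t:\ Z^{-1}+\mathcal E_\varrho(Z)\le t\varrho\ \text{ for some }Z>0\right\}.\tag{4}$$
A Schur complement turns this into a semidefinite program.

**Theorem 2.** *There is a universal $c>0$ such that the following holds for all large $n$. If $\lambda_{\min}(\varrho)\ge0.45^n$, then with probability at least $1-e^{-cn}$,*
$$\left|\frac{\tau_\pm}{M_*(\varrho)}-1\right|\le e^{-cn}.$$
*Moreover $M_*(\varrho)\ge10^n$, and $M_*(I/d)=4\cdot10^n$.*

The hypothesis covers any state, of any rank, mixed with a fraction at least $0.9^n$ of white noise. The proof (SM 5) applies the sharp matrix concentration inequalities of Refs. [15,16] and Lehner's formula [17]. SM 1 supplies the estimates that make them effective for all these states.

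*Pure states with white noise.—* Let $\mathcal D$ apply the depolarizing channel $A\mapsto\frac15(A+2\operatorname{Tr}(A)I)$ to every qubit.

**Theorem 3.** *Fix $0<q<1$, let $\varrho=q|\psi\rangle\langle\psi|+(1-q)I/d$, and put $K=d\,\|\mathcal D(\varrho)\|\in[1,1.2^n]$. As $n\to\infty$:*

*(a) Uniformly in $\psi$,*
$$(1-o(1))\max\{1,K/8\}\le M_*/M_0\le K .$$

*(b) If $\psi$ is Haar random, or drawn from any state 2-design, then $M_*/M_0\to1$ in probability.*

*(c) If $\psi$ is a matrix product state of fixed bond dimension $\chi$, then $M_*/M_0\ge e^{c_\chi n}$ for some $c_\chi>0$ and all large $n$.*

*(d) If $\psi$ is symmetric under permutations of the qubits, then $M_*\ge c_q12^n/n$ with $c_q>0$. Furthermore,*
$$M_*\sim\frac{q\,12^n}{2(1-q)^2}\ \text{ for the GHZ state},\qquad M_*\sim\frac{2q\,12^n}{3(1-q)^2}\ \text{ for pure product states}.$$

The proof is in SM 7. Ref. [1] tested Eq. (1) on a GHZ state with $n=6$ and $q=0.8$. This does not conflict with (d): at that value of $q$, the GHZ expression overtakes $M_0$ only at $n=13$.

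*Conclusions.—* Among pure states with a fixed fraction of white noise, Eq. (1) is asymptotically the best case. Typical states attain it, while the structured states of Theorem 3(c,d) take exponentially longer. For white noise itself, the waiting time follows the Tracy–Widom law. These are results for large $n$, and the error bounds are not useful for a few qubits. We have not determined the limiting fluctuations for $q>0$.

---

# Supplemental Material

Throughout, $p=d^{2/3}$ and $n$ is large. The normalized trace is $\operatorname{tr}$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $N$.

## SM 1: Second moments of the snapshots

Write $\mathbb E_\varrho$ for the average over a uniform setting and its outcome, and $\bar X_{\mathbf s}$ for the mean snapshot in setting $\mathbf s$. Bounds of the type (b) below are familiar from shadow estimation [8].

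**Lemma 1.** *For every state $\varrho$:*

*(a) $V:=\mathcal E_\varrho(I)=5^n\mathcal D(\varrho)$, and $\|V\|\le3^n$.*

*(b) $\mathbb E_\varrho|\operatorname{Tr}AX|^2\le2^n\|A\|_2^2$ for every matrix $A$.*

*(c) $\mathcal E_\varrho(|v\rangle\langle v|)\le2^nI$ for unit vectors $v$, and $3^{-n}\sum_{\mathbf s}\bar X_{\mathbf s}^2\le2^nI$.*

*(d) $\|\mathcal E_\varrho(V)\|\le8.5^n$.*

*Proof.* The map $(\varrho,B)\mapsto\mathcal E_\varrho(B)$ is the $n$th tensor power of a bilinear map on one qubit. With $S_{ij}$ denoting swaps, expansion in Pauli matrices gives
$$\operatorname{Tr}[C\,\mathcal E_A(B)]=\operatorname{Tr}\left[(A\otimes B\otimes C)\left(I+\tfrac12(S_{12}+S_{13}-S_{23})\right)\right]$$
for one qubit. Setting $B=I$ leaves the operator $2I+S_{13}$, of norm 3, which proves (a). Replacing $B$ by $B+2\operatorname{Tr}(B)I$ gives the operator $5I+\frac12(S_{12}+5S_{13}-S_{23})$. Its norm is at most $8.5$, which proves (d).

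For (b), consider the six vectors $3^{-1/2}|x\rangle\otimes X_x\in\mathbb C^2\otimes\mathbb C^{2\times2}$, where $x=(s,r)$. Since $\operatorname{Tr}X_xX_y=9|\langle x|y\rangle|^2-4$, their Gram matrix is $\frac32\delta_{xy}+\frac16\langle x|y\rangle$, of norm 2. The sum of their outer products therefore has norm 2. The left side of (b) is the expectation of its $n$th tensor power in $\varrho\otimes|A\rangle\!\rangle\langle\!\langle A|$.

The first part of (c) is (b) with $A=|v\rangle\langle u|$. For the second, $\bar X_{\mathbf s}$ is diagonal in the measured basis, with entries $\operatorname{Tr}\varrho X_{\mathbf s,\mathbf r}$. Hence, for a unit vector $u$,
$$3^{-n}\sum_{\mathbf s}\langle u|\bar X_{\mathbf s}^2|u\rangle=\mathbb E_{|u\rangle\langle u|}(\operatorname{Tr}\varrho X)^2\le2^n.\qquad\blacksquare$$

## SM 2: Comparison with the GUE (moment method)

Let $W$ be a GUE matrix with $\mathbb E|W_{ij}|^2=1/d$. Define Chebyshev polynomials by $T_j(z+z^{-1})=z^j+z^{-j}$, and put
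$$m=\lceil d^{1/3}n^{3/5}\rceil .$$

**Proposition 2.** *Fix $s\ge1$. For $i=1,\dots,s$ let $f_i=c_{i0}+\sum_{j=1}^{2m}c_{ij}T_j$, with $|c_{ij}|\le n/m$ for $j\ge1$. Then the joint cumulant of $\operatorname{Tr}f_1(G),\dots,\operatorname{Tr}f_s(G)$ differs from the corresponding cumulant for $W$ by $O(e^{-cn})$.*

The rest of this section is the proof. Constants may depend on $s$.

### Reduction to kernels

Put $a(0)=1$ and $a(1)=a(2)=a(3)=-1/5$, and extend $a$ multiplicatively to strings. The channel
$$\mathcal S(A)=\mathbb E\,GAG=\sum_\mu w_\mu\sigma_\mu A\sigma_\mu$$
satisfies $\mathcal S(\sigma_y)=a(y)\sigma_y$. Equivalently,
$$\mathbb E\,G_{ij}G_{kl}=\frac1d\sum_ya(y)(\sigma_y)_{il}(\sigma_y)_{kj}.\tag{5}$$
For $W$ only the term $y=0$ is present.

An oriented ribbon graph $\Gamma$ is a graph with a cyclic order of the edge ends at each vertex. Its *excess* $h$ is the number of edges minus the number of vertices. Given integer edge lengths $\ell_e\ge1$, define the single-qubit weight
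$$\omega(\Gamma,\ell)=\sum_{y:\,\text{edges}\to\{0,1,2,3\}}\ \prod_ea(y_e)^{\ell_e}\prod_v\operatorname{tr}\Big(\prod_{e\text{ at }v}\sigma_{y_e}\Big).\tag{6}$$
The last product runs over edge ends in cyclic order. The weight is real, because each $\sigma_y\otimes\sigma_y$ is a real matrix.

By Wick's formula, the joint cumulant of $\operatorname{Tr}G^{k_1},\dots,\operatorname{Tr}G^{k_s}$ is a sum over connected gluings of $s$ rooted polygons with $k_1,\dots,k_s$ sides. Each gluing is an oriented ribbon graph with unit lengths. By Eq. (5) it contributes $d^{-h}\omega^n$ for $G$ and $d^{-h}$ for $W$.

Deleting a leaf changes neither $h$ nor $\omega$. The same holds for suppressing a vertex of degree two and adding the two lengths. In particular, trees contribute equally for $G$ and $W$.

Any other gluing reduces, by deleting leaves, to a leafless gluing of polygons with $j_i\ge1$ sides. There are $\binom{k}{(k-j)/2}$ ways to restore the trees and the root of a $k$-gon that is reduced to $j$ sides. This is the standard count of noncrossing circular half-pairings [18], and it is also the coefficient of $T_j$ in $x^k$. Inverting this triangular relation shows that the difference of cumulants for $T_{j_1},\dots,T_{j_s}$ is
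$$\sum_{\text{connected leafless gluings}}d^{-h}(\omega^n-1).$$

A leafless gluing with $h=0$ is a cycle. Then $s=2$ and $j_1=j_2=\ell$, and there are $\ell$ such gluings. Their total contribution to the difference in Proposition 2 is at most
$$\frac{n^2}{m^2}\sum_{\ell\ge1}\ell\left|\left(1+3(-\tfrac15)^\ell\right)^n-1\right|\le \frac{Cn^4\,1.12^n}{m^2}\le e^{-cn}.$$

If $h\ge1$, suppressing all vertices of degree two leaves a *kernel*: a connected oriented ribbon graph with all degrees at least three. It has at most $2h$ vertices and $3h$ edges, and its total length is at most $sm$. A kernel with lengths comes from at most $(2sm)^s$ gluings, since only the $s$ root sides remain to be chosen. It therefore suffices to prove
$$\sum_{h=1}^{sm}\Sigma_h\le e^{-cn},\qquad \Sigma_h=d^{-h}\sum_{\substack{\Gamma\text{ kernel of}\\ \text{excess }h}}\ \sum_{\sum_e\ell_e\le sm}|\omega(\Gamma,\ell)^n-1| .\tag{7}$$
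Here kernels are counted up to isomorphism, with no restriction on their faces.

Cutting the $h+1$ edges outside a spanning tree leaves a plane tree with $2h+2$ loose ends. There are at most $C^h$ such trees, and $(2h+1)!!$ pairings of the ends. So there are at most $(Ch)^h$ kernels of excess $h$.

### Short loops

**Lemma 3.** *Let a kernel of excess $h$ have $k$ edges of length at least two. If $k\ge1$, then*
$$|\omega|\le1.2^{\,3h-k}\prod_{e:\,\ell_e\ge2}\left(1+3\cdot5^{-\ell_e}\right).$$
*If $k=0$, then $|\omega|\le1.2\cdot1.6^h$.*

*Proof.* Identify the labels with $\mathbb Z_2^2$. A vertex factor in Eq. (6) has modulus one if the labels at the vertex add to zero, and vanishes otherwise. Given a spanning tree, the label of a tree edge is therefore the sum of the labels of those non-tree edges whose fundamental cycles contain it.

Consider the subgraph formed by all vertices and the edges of length one. Choose a spanning tree of $\Gamma$ that contains a spanning tree of each component of this subgraph. In each component with cycle rank $\beta\ge1$, mark one of its $\beta$ non-tree edges. The fundamental cycles of the marked edges are vertex-disjoint.

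First sum exactly over the labels of the marked loops. For a product $A$ of Pauli matrices, $\sum_ya(y)\sigma_yA\sigma_y$ equals $0.4A$ or $1.2A$. Each marked loop can thus be removed at a cost of at most $1.2$.

Now take absolute values, and fix the labels of the unmarked non-tree edges. For each remaining marked edge, keep the factor of one tree edge on its fundamental cycle. Bound the factors of all other tree edges by one. By the Cauchy–Schwarz inequality, the sum over the marked label is at most
$$\max_z\sum_y|a(y)a(y+z)|\le1.12 .$$
Finally, each unmarked non-tree edge gives $1+3\cdot5^{-\ell_e}$. A component with $\beta\ge1$ thus costs at most $1.2\cdot1.6^{\beta-1}$. If $k=0$, there is one component and $\beta=h+1$, which proves the second claim.

For $k\ge1$, use the identity
$$3h-k=\sum_v(\deg v-3)+\#\{e:\ell_e=1\}.$$
Every component contributes a nonnegative amount to the right side. If $b$ ends of longer edges meet the component, this amount is $3(\beta-1)+b$. Connectedness gives $b\ge1$. Since $1.6\le1.2^3$, the first claim follows. $\blacksquare$

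### Small excess

Let $h\le1.14^n$. The finitely many kernels with $h\le2$ and all lengths one contribute $O(0.96^n)$ to Eq. (7), by Lemma 3. We set them aside.

Call an edge *long* if $\ell_e>n$, and let $j$ be the number of long edges. We have $1.2\cdot1.6^h\le1.2^{3h}$ for $h\ge3$, and $nh5^{-n}\to0$. Lemma 3 therefore gives
$$|\omega^n-1|\le3\cdot1.2^{\,n(3h-j)}.$$
If $j=3h$, all edges are long. Then Eq. (6) gives $|\omega-1|\le(1+3\cdot5^{-n})^{3h}-1$, so $|\omega^n-1|\le Cnh5^{-n}$.

For a given kernel, the number of length assignments with $j$ long edges is at most
$$2^{3h}n^{3h-j}\frac{(sm)^j}{j!}\le C^hn^{3h-j}\left(\frac mh\right)^j,$$
because $h^j/j!\le e^h$. With $\kappa=n\,1.2^n$, the remaining part of $\Sigma_h$ is at most
$$\left(\frac{Ch}d\right)^h\left[n5^{-n}\left(\frac mh\right)^{3h}+\sum_{j<3h}\left(\frac mh\right)^j\kappa^{3h-j}\right]\le\frac\kappa m\left(\frac{Cm^3}{dh^2}\right)^h+\left(\frac{Ch\kappa^3}d\right)^h .$$
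The first term sums over $h$ to at most $(\kappa/m)\exp(Cn^{9/10})$. This is exponentially small because $1.2<2^{1/3}$. The sum of the second term is exponentially small because $1.14\cdot1.2^3<2$.

### Large excess

Let $1.14^n<h\le sm$. Here we sum over kernels before estimating, and recognize the sum as a second Gaussian integral.

Let $n'$ be the even number in $\{n,n+1\}$. Since $\omega$ is real, $|\omega^n-1|\le2+\omega^{n'}$. It is enough to bound the sum of $\omega^\nu$ for $\nu\in\{0,n'\}$. All its terms are nonnegative, so we may enlarge its range.

Fix a plane tree with $2h+2$ loose ends, and the lengths of its edges. There are at most $C^h(m/h)^{2h}$ choices. The other edges have total length at most $sm$. At a cost of $e^{sh}$, we may insert a factor $e^{-h\ell_e/m}$ for each of them and then sum over all their lengths.

On $\nu$ qubits define
$$B=\sum_y\sqrt{b_y}\,g_y\sigma_y,\qquad b_y=\sum_{\ell\ge1}e^{-h\ell/m}a(y)^\ell ,$$
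allowing imaginary square roots. By Wick's formula, the weighted sum of $\omega^\nu$ over pairings and lengths is an expectation. It is the expected value of Eq. (6), evaluated on $\nu$ qubits for the tree, with $B$ inserted at every loose end.

Evaluate this tree from its leaves to a root. At a vertex one multiplies the incoming matrices. Along an edge of length $\ell$ one applies $\mathcal S^\ell$, which contracts the operator norm. At the root one takes a normalized trace. The weighted sum is therefore at most $\mathbb E\|B\|^{2h+2}$.

We have $b_0\le m/h$, and $|b_y|\le\frac54\,5^{-|y|}$ for $y\ne0$. Also $\sum_y5^{-|y|}=1.6^\nu$. For unit vectors $u,v$ with reduced states $u_S,v_S$ on a set $S$ of qubits,
$$\sum_y5^{-|y|}|\langle u|\sigma_y|v\rangle|^2=\sum_{S}(\tfrac45)^{|S|}(\tfrac25)^{\nu-|S|}\operatorname{Tr}(u_Sv_S)\le1.2^\nu .$$
Apply the norm bound for Gaussian series [19] and Gaussian concentration to the Hermitian and anti-Hermitian parts of $B$. This gives
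$$\mathbb E\|B\|^{2h+2}\le\left[Cn\left(\tfrac mh+1.6^n\right)+Ch\left(\tfrac mh+1.2^n\right)\right]^{h+1}\le(Cn\,1.6^n)^{h+1},$$
where we used $h\le sm$ and $1.2\cdot2^{1/3}<1.6$. Since $0.8\cdot2^{2/3}/1.14^2<0.98$,
$$\Sigma_h\le Cn\,1.6^n\left(\frac{Cn\,1.6^nm^2}{d\,h^2}\right)^h\le Cn\,1.6^n\left(Cn^3\,0.98^n\right)^h .$$
Summing over $h>1.14^n$ completes the proof of Eq. (7) and of Proposition 2. $\blacksquare$

## SM 3: Edge of the Gaussian model

We use two known facts about the GUE [12,13,20]. First,
$$\mathbb E\operatorname{Tr}(W/2)^{2k}\le Cd\,(k+1)^{-3/2}\qquad(0\le k\le2p).\tag{8}$$
Second, if $k_i/(2p)\to t_i>0$, then
$$\mathbb E\prod_{i=1}^s\operatorname{Tr}(W/2)_+^{k_i}\longrightarrow\mathbb E\prod_{i=1}^s\sum_je^{t_i\mathfrak a_j}<\infty .\tag{9}$$
Here the subscript $+$ denotes the positive part. The points $\mathfrak a_j$ form the Airy process, whose largest point has law $F_2$.

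**Proposition 4.** *Let $\xi=p(\lambda_{\max}(G)-2)$ and $E_1=2+2n/p$.*

*(a) $\xi$ converges in distribution to $F_2$.*

*(b) $\Pr(|\xi|\ge x)\le Ce^{-cx}$ for $0\le x\le n$.*

*(c) With probability at least $1-Cn^{-4}$, we have $G<E_1$ and $\operatorname{Tr}(E_1-G)^{-2}\le n^4p^2$.*

### Truncated powers

With $x=z+z^{-1}$, write $(x/2)^k=\sum_j\pi_{k,j}z^j$ and define
$$P_k(x)=\sum_{|j|\le m}\pi_{k,j}z^j .$$
The $\pi_{k,j}$ are simple random walk probabilities. They are bounded by $C(k+1)^{-1/2}$ and, for $k\ge1$, by $e^{-j^2/2k}$. For real $|x|\le2+n/p$ we have $\big|\ln|z|\big|\le\sqrt{n/p}$. Since $m^2/p\ge n^{6/5}$, it follows for $k=O(p)$ that
$$|P_k(x)-(x/2)^k|\le d^{-5}\qquad(|x|\le2+n/p).\tag{10}$$
For $|x|\ge2$, the function $|P_k(x)|$ is nondecreasing in $|x|$ and at most $|x/2|^k$. Thus $|P_k(x)|\le|x/2|^k+d^{-5}$ on the whole real line.

The Chebyshev coefficients of $P_k^2$ are nonnegative and at most $\pi_{2k,j}$. So Proposition 2 applies to $P_k$ and $P_k^2$ when $k\asymp p$. It also applies to
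$$f=p^{-2}\sum_{0\le k\le p}(k+1)P_k^2 .$$

### Upper bounds

Take $k=\lceil p\rceil$. Proposition 2 and Eq. (8) give $\mathbb E\operatorname{Tr}P_k(G)^2\le C$. By Markov's inequality,
$$\Pr(\|G\|\ge2+x/p)\le Ce^{-x/2}\qquad(0\le x\le n).\tag{11}$$
The same bound holds for $W$.

Likewise $\mathbb E\operatorname{Tr}f(G)\le C$. For $|x|\le2+n/p$, Eq. (10) gives
$$(E_1-x)^{-2}\le C\sum_{k\le p}(k+1)(x/2)^{2k}\le Cp^2\left(f(x)+d^{-10}\right).$$
Markov's inequality and Eq. (11) prove (c).

### Convergence

For $k_i\asymp p$, the mixed moments of the $\operatorname{Tr}P_{k_i}(W)$ are bounded, by Eq. (9) and the symmetry $W\mapsto-W$. By Proposition 2, the mixed moments for $G$ agree with them up to $o(1)$.

Moments of all orders are bounded, so for either matrix we may restrict to the event $\Omega$ that its norm is at most $2+n/p$. On $\Omega$, Eq. (10) replaces $P_k(x)$ by $(x/2)^k$. For even $k\asymp p$, $k'=2\lfloor k/4\rfloor$ and $|y|\le1+n/(2p)$,
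$$\left|\tfrac12(y^k+y^{k+1})-y_+^k\right|\le\frac{Cn}p\left(y^k+y^{k'}\right).$$
It follows that Eq. (9) holds for $G$ and even $k_i$, with the factor $1_\Omega$ inside the expectation.

These expectations are Laplace transforms of the moment measures of the points $2p\ln(\lambda_j/2)$, where $\lambda_j$ runs over the positive eigenvalues. By the continuity theorem, all moments of the number of points in $(x,\infty)$, taken on $\Omega$, converge to those for the Airy process. The limiting count is a sum of independent Bernoulli variables with finite total mean, so its moments determine it. This is the usual last step of the moment method [12], and it proves (a).

The function $x\mapsto\Pr(\xi\le x)$ is log-concave by Prékopa's theorem [21], because $\lambda_{\max}$ is convex. By (a), the ratio of its values at $-1$ and $0$ stays below some constant smaller than one. This gives an exponential left tail. Together with Eq. (11), it proves (b). $\blacksquare$

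## SM 4: From Gaussian to multinomial noise

**Proposition 5.** *Uniformly for $M\ge10^n$, the variable $\xi_N=p(\lambda_{\max}(H_N)-2)$ converges in distribution to $F_2$, and*
$$\Pr(|\xi_N|\ge x)\le Ce^{-cx}+Cn^{-4}\qquad(x\ge0).$$
*The same holds for $-H_N$.*

This contains Theorem 1(a). The proof is a Lindeberg replacement with a smooth spectral cutoff, in the spirit of Ref. [22], using the interpolation of Ref. [23]. It does not depend on the sign of $H_N$.

Let $Z_1,\dots,Z_M$ be the summands in Eq. (2). They are centered, and
$$\|Z_i\|\le L:=2\sqrt{1.6^n/M}\le2\cdot0.4^n .$$
Let $Z_i'$ be independent centered Gaussian matrices with the same covariances. Each is diagonal in the measured basis, with entries of variance at most $1/M$. Hence $\mathbb E\|Z_i'\|^6\le C(n/M)^3\le CL^6$.

Put $Z_0=10^{-n/2}gI$ with another independent standard Gaussian $g$. Then $Z_0+\sum_iZ_i'$ has the law of $G$. We compare it with $H=Z_0+H_N$.

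### A smooth barrier

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Let $E\in\mathbb R$ and $\eta\ge1/(n^5p)$. For a Hermitian matrix $A<E$ put
$$R=(E-A)^{-1},\qquad \phi(A)=\eta^2\operatorname{Tr}R^2,\qquad \Phi_{E,\eta}(A)=\varphi(\phi(A)).$$
Set $\Phi_{E,\eta}(A)=0$ for all other Hermitian $A$. This function is smooth. We claim that
$$|\mathbb E\,\Phi_{E,\eta}(H)-\mathbb E\,\Phi_{E,\eta}(G)|\le e^{-cn}.\tag{12}$$

Let $\mathcal U_b=\{A<E:\phi(A)\le b\}$. All derivatives of $\Phi=\Phi_{E,\eta}$ vanish outside $\mathcal U_2$. For $A\in\mathcal U_2$ and a direction $Z$, put
$$\alpha=\eta\|RZR\|_2,\qquad\beta=\|Z\|/\eta .$$
Since $\|R\|_2\le\sqrt2/\eta$, we have $\alpha\le2\beta$.

The $j$th directional derivative of $\phi$ is a sum of terms $\eta^2\operatorname{Tr}(R^{a_1}Z\cdots R^{a_j}Z)$, with all $a_i\ge1$ and $\sum_ia_i=j+2$. For $j\le2$, extract one factor $RZR$. For $j\ge3$, extract two, on either side of an exponent $a_i\ge2$. Hölder's inequality gives
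$$|\phi'|\le C\alpha,\qquad|\phi''|\le C\alpha\beta,\qquad|\phi^{(j)}|\le C\alpha^2\beta^{j-2}\quad(3\le j\le6).$$
By the chain rule,
$$|\Phi^{(j)}|\le C\alpha^2\beta^{j-2}\le C\beta^j\qquad(3\le j\le6).\tag{13}$$

### Replacing the snapshots

Form $A_t$ by adding to $Z_0$, independently for each $i$, the matrix $Z_i$ with probability $t$ and $Z_i'$ otherwise. Let $A_t^{(i)}$ omit the $i$th summand. Then
$$\frac{d}{dt}\mathbb E\,\Phi(A_t)=\sum_i\mathbb E\left[\Phi(A_t^{(i)}+Z_i)-\Phi(A_t^{(i)}+Z_i')\right].$$
Expand to fifth order. The terms of order at most two cancel.

For deterministic $A<E$, let $\gamma_i(A)=\eta^2\,\mathbb E\|RZ_iR\|_2^2$. This depends only on the covariance of $Z_i$. For $3\le j\le5$, both kinds of summand satisfy $\mathbb E\,\alpha^2\beta^{j-2}\le C(L/\eta)\gamma_i(A)$. In the Gaussian case this follows from Cauchy–Schwarz and $\mathbb E\alpha^4\le3(\mathbb E\alpha^2)^2$. So Eq. (13) gives
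$$\left|\frac d{dt}\mathbb E\,\Phi(A_t)\right|\le\frac{CL}\eta\sum_i\mathbb E\left[(1_{\mathcal U_2}\gamma_i)(A_t^{(i)})\right]+CM\left(\frac L\eta\right)^6 .\tag{14}$$

To sum over settings, we restore the missing summand $Z$. With conditional probability at least $1/2$ it has norm at most $\eta/4$. If also $A_t^{(i)}\in\mathcal U_2$, the resolvents $R$ before and $R'$ after restoring it satisfy $R=(I-RZ)R'$, with $\|RZ\|\le1/2$. Then $A_t\in\mathcal U_8$ and $\gamma_i(A_t^{(i)})\le16\gamma_i(A_t)$.

The sum in Eq. (14) is therefore at most $32\sup_{A\in\mathcal U_8}\sum_i\gamma_i(A)$. On $\mathcal U_8$,
$$\sum_i\gamma_i(A)\le\eta^2\sum_\mu w_\mu\|R\sigma_\mu R\|_2^2\le\eta^2\,0.3^nd\,\|R\|_2^4\le64\cdot0.6^n\eta^{-2}.$$
Up to powers of $n$, the two terms of Eq. (14) are at most $(0.4\cdot0.6\cdot4)^n=0.96^n$ and $(1.6^3\cdot16/100)^n<0.66^n$. This proves Eq. (12).

### Removing the barrier

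Let $\mathcal G$ be the set of $A<E_1$ with $\operatorname{Tr}(E_1-A)^{-2}\le2n^4p^2$. Apply Eq. (12) with $E=E_1$ and $\eta=1/(n^2p)$. By Proposition 4(c), both $G$ and $H$ lie in $\mathcal G$ with probability at least $1-Cn^{-4}$.

Now take $E=2+x/p$ with $|x|\le2n$, and $\eta=1/(n^5p)$. If $\lambda\le E-1/(np)$, then $(E_1-\lambda)/(E-\lambda)\le5n^2$. Consequently,
$$1_{\mathcal G}(A)\,1\{\lambda_{\max}(A)\le E-1/(np)\}\le\Phi_{E,\eta}(A)\le1\{\lambda_{\max}(A)\le E\}.$$
Also $\|Z_0\|\le1/(np)$, except with exponentially small probability. So Eq. (12) gives, for $|x|\le n$,
$$\Pr(\xi\le x-2/n)-Cn^{-4}\le\Pr(\xi_N\le x)\le\Pr(\xi\le x+2/n)+Cn^{-4}.$$
Proposition 5 now follows from Proposition 4, using monotonicity for $|x|>n$. $\blacksquare$

## SM 5: Proof of the sharp threshold

For a map $\mathcal T(Z)=\sum_iA_iZA_i$ with Hermitian $A_i$, put
$$e(\mathcal T)=\inf_{Z>0}\lambda_{\max}\left(Z^{-1}+\mathcal T(Z)\right).$$

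We need the following combination of the universality theorem of Ref. [15], Theorem 2.2 of Ref. [16], and Lehner's formula [17]. Let $Y$ be a sum of independent centered Hermitian $d\times d$ matrices, each of norm at most $L$. Put
$$\mathcal V(Z)=\mathbb E\,YZY,\qquad \sigma^2=\|\mathcal V(I)\|,\qquad v^2=\sup_{\|A\|_2=1}\mathbb E|\operatorname{Tr}AY|^2 .$$
Then, with probability at least $1-2de^{-t}$,
$$|\lambda_{\max}(Y)-e(\mathcal V)|\le C\left(\sqrt{v\sigma}\,(\ln d)^{3/4}+v\sqrt t+L^{1/3}\sigma^{2/3}t^{2/3}+Lt\right).\tag{15}$$

**Lemma 6.** *Let $\mathcal T,\mathcal T'$ be maps of the above form, and $\Lambda=\|\mathcal T(I)\|$.*

*(a) $\Lambda\le e(\mathcal T)^2\le4\Lambda$.*

*(b) $e(\mathcal T)\le e(\mathcal T+\mathcal T')\le e(\mathcal T)+2\|\mathcal T'(I)\|^{1/2}$.*

*(c) $e(\mathcal T)^2\ge4\operatorname{Tr}[A\,\mathcal T(A)]/\operatorname{Tr}A^2$ for every Hermitian $A\ne0$.*

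*(d) If $\Lambda>0$, then $e(\mathcal T)\le\sqrt\Lambda\,\big(1+2\|\mathcal T^2(I)\|^{1/2}/\Lambda\big)$.*

*Proof.* (a) For the upper bound take $Z$ proportional to $I$. If $Z^{-1}+\mathcal T(Z)\le t$, then $Z\ge1/t$, and so $\mathcal T(I)\le t^2$.

(b) The first inequality is clear. For the second, replace $Z$ by $(Z^{-1}+b)^{-1}$, which is at most $Z$ and at most $1/b$. Then optimize over $b>0$.

(c) The map $\mathcal T$ is self-adjoint and preserves positivity. Its largest eigenvalue $\theta$ therefore has an eigenvector $B\ge0$, and
$$\operatorname{Tr}B(Z^{-1}+\mathcal T(Z))=\operatorname{Tr}B(Z^{-1}+\theta Z)\ge2\sqrt\theta\operatorname{Tr}B .$$

(d) Rescale so that $\Lambda=1$, and take $Z=(1+b-\mathcal T(I))^{-1}$. By convexity, $Z\le I+\mathcal T(I)/b$. Hence $Z^{-1}+\mathcal T(Z)\le1+b+\|\mathcal T^2(I)\|/b$. Optimize over $b>0$. $\blacksquare$

*Proof of Theorem 2.* From now on let
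$$\mathcal T(Z)=\varrho^{-1/2}\,\mathcal E_\varrho(\varrho^{-1/2}Z\varrho^{-1/2})\,\varrho^{-1/2},\qquad\Lambda=\|\mathcal T(I)\| .$$
By Eq. (4), $M_*=e(\mathcal T)^2$. For $\varrho=I/d$ we have $\mathcal T(I)=10^nI$, so Lemma 6(a,c) gives $M_*=4\cdot10^n$.

The channel $\mathcal D$ is an average of unitary conjugations. The arithmetic–geometric mean inequality gives $\operatorname{Tr}(U\varrho U^\dagger\varrho^{-1})\ge d$ for each unitary $U$. By Lemma 1(a),
$$M_*\ge\Lambda\ge\operatorname{Tr}[\varrho\,\mathcal T(I)]=5^n\operatorname{Tr}[\mathcal D(\varrho)\varrho^{-1}]\ge10^n .$$
Therefore
$$\delta^2:=\frac{2^n}{\lambda_{\min}(\varrho)^2\,\Lambda}\le\left(\frac{0.2}{0.45^2}\right)^n$$
is exponentially small.

The estimate $\tilde\varrho_N$ is physical exactly when $\lambda_{\max}(Y)\le\sqrt M$, where
$$Y=-M^{-1/2}\sum_i\varrho^{-1/2}(X_i-\mathbb EX_i)\varrho^{-1/2}.$$
For this matrix $\sigma^2\le\Lambda$, and $v\le\delta\sqrt\Lambda$ by Lemma 1(b). Since $M\ge3^n$, we may take $L\le2\delta\sqrt\Lambda$.

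Write $\mathcal T=\mathcal V+\mathcal T'$, where $\mathcal T'$ comes from the means $\bar X_{\mathbf s}$. Lemma 1(c) gives $\|\mathcal T'(I)\|\le\delta^2\Lambda$. Apply Lemma 6(b) and Eq. (15) with $t=n+2\ln N$, and take a union bound over $N$. With probability at least $1-C(2/e)^n$,
$$\left|\lambda_{\max}(Y)/\sqrt{M_*}-1\right|\le C\delta^{1/3}(n+\ln N)\qquad\text{for all }N\ge1 .$$
Lemma 1(a) gives $\ln M_*\le Cn$. So, for a small enough $c$, all estimates with $M\le(1-e^{-cn})M_*$ are unphysical, and all with $M\ge(1+e^{-cn})M_*$ are physical. One round changes $M/M_*$ by at most $0.3^n$, which completes the proof. $\blacksquare$

## SM 6: Distribution of the waiting time

We prove Theorem 1(b). Let $\varrho=I/d$ and $N_0=4(10/3)^n$. By Theorem 2, only rounds $N\in[N_0/2,2N_0]$ need to be considered.

Write $H_N=N^{-1/2}\sum_{k\le N}Y_k$, where the independent, identically distributed matrices $Y_k$ come from single rounds. Define
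$$t_N=2p\left(\sqrt{N/N_0}-1\right),\qquad \vartheta_N=p\left[\sqrt{N_0}\,\lambda_{\max}\Big(\frac1N\sum_{k\le N}Y_k\Big)-2\right]=\sqrt{\frac{N_0}N}\,(\xi_N-t_N).$$
Round $N$ is physical exactly when $\vartheta_N\le0$. We show that $\vartheta_N$ is almost nonincreasing in $N$.

### A uniform variance bound

Let $\mathcal A$ be the event that
$$\sum_{k\le2N_0}|\langle u|Y_k|v\rangle|^2\le44\,n^2d\quad\text{for all unit vectors }u,v .$$
We claim that $\Pr(\mathcal A)\to1$.

We have $\mathbb EY_k^2\le I$, and the summands of $Y_k$ have exponentially small norm. The matrix Bernstein inequality [19] gives $\Pr(\|Y_k\|>n)\le2de^{-n^2/4}$. So we may replace each $Y_k$ by $Y_k1\{\|Y_k\|\le n\}$.

For fixed $u,v$, the variables $z_k=|\langle u|Y_k|v\rangle|^2/n^2$ then lie in $[0,1]$. Their means are at most $0.6^n/n^2$, because $w_\mu\le0.3^n$. As $N_0\,0.6^n=4d$, we get $\mathbb E\exp\sum_kz_k\le e^d$. Hence $\sum_kz_k\le11d$, except with probability $e^{-10d}$.

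A $1/4$-net of the unit sphere can be chosen with at most $9^{2d}$ points. The supremum of $(\sum_kz_k)^{1/2}$ is at most twice its maximum over pairs of net points. Since $9^4<e^{10}$, a union bound proves the claim.

### Running the experiment backwards

**Lemma 7.** *Let $N_0/2\le N'\le N''\le2N_0$ and $a>0$. Outside $\mathcal A^c$ and an event of probability at most $C(t_{N''}-t_{N'})\,0.96^n/a^2$, the following hold.*

*(i) If $\vartheta_{N''}>a$, then every round in $[N',N'']$ is unphysical.*

*(ii) If $\vartheta_{N'}\le-a$, then every round in $[N',N'']$ is physical.*

*Proof.* Fix $T\in[N',N'']$. Condition on the unordered collection $Y_1,\dots,Y_T$ and on all later rounds. This determines whether $\mathcal A$ occurs, and all $\vartheta_N$ with $N\ge T$. It also determines a top eigenvector $u$ of $\sum_{k\le T}Y_k$.

The numbers $y_k=\langle u|Y_k|u\rangle$, $k\le T$, are then in uniformly random order. Their running means $\bar y_N$ form a martingale as $N$ decreases from $T$ [24]. On $\mathcal A$, the variance formula for sampling without replacement gives
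$$\mathbb E(\bar y_{N'}-\bar y_T)^2\le\frac{T-N'}{N'(T-1)T}\sum_{k\le T}y_k^2\le\frac{C(T-N')\,n^2d}{N_0^3}.$$

Using $u$ as a trial vector,
$$\vartheta_N\ge\vartheta_T+p\sqrt{N_0}\,(\bar y_N-\bar y_T).$$
Also $T-N'\le CN_0(t_{N''}-t_{N'})/p$. By Doob's inequality, the conditional probability that $\vartheta_N<\vartheta_T-a$ for some $N\in[N',T]$ is at most
$$\frac{C(t_{N''}-t_{N'})\,n^2pd}{N_0a^2}.$$
Here $n^2pd/N_0\le C\,0.96^n$, because $0.6\cdot2^{2/3}<0.96$.

For (i), take $T=N''$. For (ii), let $T$ be the last unphysical round in the interval, if there is one. The event that this round equals a given $T$ is determined by the conditioning. The same bound therefore applies after summing over $T$. $\blacksquare$

### Completing the proof

Fix $x$ and a large $b>|x|+1$. Divide the rounds with $|t_N|\ge b$ into the $O(n)$ blocks
$$2^jb\le\pm t_N<2^{j+1}b,\qquad j\ge0 .$$
By Proposition 5, both endpoints of such a block satisfy $|\xi_N|\le2^{j-1}b$, except with probability $Ce^{-c2^jb}+Cn^{-4}$. Apply Lemma 7 to each block with $a=2^{j-2}b$. Except with total probability $Ce^{-cb}+o(1)$, all rounds with $t_N\le-b$ are unphysical, and all with $t_N\ge b$ are physical.

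Let $N_x=\lfloor N_0(1+x/p)\rfloor$, so that $t_{N_x}\to x$. Split the remaining rounds at $N_x$, and apply Lemma 7 to both parts with a fixed $a>0$. We obtain
$$\Pr(\tau_-\le3^nN_x)\le\Pr(\vartheta_{N_x}\le a)+Ce^{-cb}+o(1),$$
$$\Pr(\tau_+\le3^nN_x)\ge\Pr(\vartheta_{N_x}\le-a)-Ce^{-cb}-o(1).$$
By Proposition 5, the probabilities on the right tend to $F_2(x+a)$ and $F_2(x-a)$. Let $a\to0$ and $b\to\infty$, and use $\tau_-\le\tau_+$. $\blacksquare$

## SM 7: Thresholds for pure states with white noise

We prove Theorem 3. Write $\Pi=|\psi\rangle\langle\psi|$, $Q=I-\Pi$ and $\epsilon=(1-q)/d$. By Lemma 1(a),
$$\|V\|=2.5^nK,\qquad M_0=4\cdot2.5^n\epsilon^{-2}.$$
Put $J=\sqrt\epsilon\,\varrho^{-1/2}$. Then $J^2=Q+O(1/d)\,\Pi$, and $\mathcal T(Z)=\epsilon^{-2}J\,\mathcal E_\varrho(JZJ)\,J$.

### General bounds

Since $J\le I$, we have $M_*\le4\Lambda\le4\epsilon^{-2}\|V\|=KM_0$.

Next, $\operatorname{Tr}[Q\,\mathcal E_\varrho(Q)]\ge\operatorname{Tr}V-2\|V\|\ge5^n-2\cdot3^n$. Lemma 6(c) with $A=Q$ gives $M_*\ge(1-o(1))M_0$.

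By Lemma 1(c), $\|\mathcal E_\varrho(J^2)-V\|\le2^n$. Moreover, $\|JVJ\|=\|V^{1/2}J^2V^{1/2}\|=\|QVQ\|+O(3^n/d)$. Hence
$$\epsilon^2\Lambda=\|QVQ\|+O(2^n).\tag{16}$$

By Lemma 1(a), we can write $V=A+B$ with $A\ge0$ and $B=2I\otimes\operatorname{Tr}_1A$. Here $B$ is the sum of the four Pauli conjugates of $A$ on the first qubit, so $B\le V\le2B$. Every eigenvalue of $B$ is at least doubly degenerate. The second largest eigenvalue of $V$ is thus at least $\|V\|/2$, and interlacing gives
$$\|QVQ\|\ge\|V\|/2 .\tag{17}$$
So $M_*\ge\Lambda\ge(1-o(1))KM_0/8$, which proves (a).

### Typical states

Let $S$ contain each qubit independently with probability $1/5$, and let $\Pi_S$ be the reduced state. Then $\mathcal D(\Pi)=\mathbb E_S[\Pi_S\otimes I/2^{n-|S|}]$. For a 2-design,
$$\mathbb E_\psi\operatorname{Tr}\Pi_S^2=\frac{2^{|S|}+2^{n-|S|}}{d+1}\le2^{-|S|}+2^{|S|-n}.$$
It follows that
$$\mathbb E_\psi(K-1)\le\mathbb E_{S,\psi}\,2^{|S|}\|\Pi_S-2^{-|S|}I\|_2\le2^{-n/2}\left(\frac{4+2^{3/2}}5\right)^n\le0.97^n .$$
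Together with (a), this proves (b).

### Matrix product states

Choose $b$ with $2^b>\chi^2$. Every block of $b$ consecutive qubits has a reduced state of rank at most $\chi^2$. States of such rank form a compact set that excludes $I/2^b$.

The channel $\mathcal D$ is injective and fixes the identity. So every block of $\mathcal D(\Pi)$ has von Neumann entropy at most $b\ln2-c$, with $c=c(\chi)>0$. By subadditivity, $\mathcal D(\Pi)$ has entropy at most $\ln d-c\lfloor n/b\rfloor$. This entropy is at least $-\ln\|\mathcal D(\Pi)\|$. Hence $K\ge q\,e^{c\lfloor n/b\rfloor}$, and (a) gives (c).

### Symmetric, GHZ and product states

For a product vector $u$, Lemma 1(a) and the self-adjointness of $\mathcal D$ give $\langle u|V|u\rangle\ge q\,3^n|\langle u|\psi\rangle|^2$. The Haar average of $|v\rangle\langle v|^{\otimes n}$ is the symmetric projector divided by $n+1$. A symmetric $\psi$ therefore has $\|V\|\ge q3^n/(n+1)$. By (a), $M_*\ge c_q12^n/n$.

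The same lower bound on $\|V\|$ holds for product states. In both cases, Eqs. (16) and (17) give $\epsilon^4\Lambda^2\ge c\,9^n/n^2$.

On the other hand, $J^2VJ^2\le2V+2\cdot3^n\Pi$. By Lemma 1(c,d),
$$\epsilon^4\|\mathcal T^2(I)\|\le\|\mathcal E_\varrho(J^2VJ^2)\|\le2\cdot8.5^n+2\cdot6^n .$$
Lemma 6(a,d) and Eq. (16) now give $M_*\sim\epsilon^{-2}\|QVQ\|$.

For a product state, in a suitable product basis,
$$V=q\operatorname{diag}(3,2)^{\otimes n}+(1-q)2.5^nI,$$
and $\psi$ is the top eigenvector. Thus $\|QVQ\|\sim\frac23q\,3^n$.

For the GHZ state,
$$V=\frac q2\left[\operatorname{diag}(3,2)^{\otimes n}+\operatorname{diag}(2,3)^{\otimes n}\right]+O(2.5^n)$$
in operator norm. Its two largest eigenvalues are both asymptotic to $\frac12q\,3^n$. By interlacing, so is $\|QVQ\|$. This proves (d). $\blacksquare$
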